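# Euclidean $k$-means needs an oracle exactly when the margin is below $1+\sqrt[3]{6}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering has margin $\gamma$ if every point outside a cluster is more than $\gamma$ times as far from the cluster's centroid as every point inside it. Ashtiani, Kushagra and Ben-David showed that any margin $\gamma>1$ makes Euclidean $k$-means tractable, provided that the algorithm may ask whether two points belong together. Without such queries, the problem was known to be $NP$-hard up to $\gamma\approx1.84$ and polynomial from $\gamma=3$ on.

We close this gap. The threshold is $1+\sqrt[3]6\approx2.817$. From this value on, an optimal clustering can be found in polynomial time in any dimension. Below it, the problem is $NP$-hard in the plane and hard to approximate in high dimension. Under the Exponential Time Hypothesis, the number of queries that an efficient algorithm needs jumps at the threshold from zero to $\Theta(k)$. For margins below $\sqrt2$ it is nearly quadratic in $k$, unless $NP=RP$. The previous lower bound was logarithmic.

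## 1 Introduction

In the *$k$-means* problem we split a finite set of vectors into $k$ parts, so as to minimize the sum of squared distances from the points to the centroids of their parts. The problem is $NP$-hard. A learner who faces it can hope for help of two kinds: the data may be well separated, or an expert may be willing to answer a few questions.

Ashtiani, Kushagra and Ben-David [AKB16] introduced a model in which these two resources can be compared. Separation is measured by a margin $\gamma>1$, and the expert answers *same-cluster queries*. They established the following.

1. For every fixed $\gamma>1$, a randomized polynomial time algorithm finds the expert's clustering of $n$ points with $O(k^2\log k+k\log n)$ queries.
2. For $\gamma\le\sqrt{3.4}\approx1.84$, the problem is $NP$-hard without queries. It remains so with $O(\log k+\log n)$ queries.
3. For $\gamma\ge3$, no queries are needed.

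Thus supervision can turn a hard problem into an easy one. Their results leave open for which margins this happens, and how much supervision it takes. We answer the first question completely. We answer the second at both ends of the hard range.

Our starting point is an idea of Daniely, Linial and Saks [DLS12]. They put the objective function aside and study the collection of *all* well separated subsets of the data. A multiplicative margin means that a small sample pins down such a subset, and it restricts how two of them can overlap. In their setting, a margin above $3$ makes any two clusters nested or disjoint, and dynamic programming applies. We show that in Euclidean space a weaker structure survives below $3$. Clusters may overlap, but only along paths and cycles. Hardness begins exactly where the overlaps can branch.

### 1.1 A Framework for Clustering with a Margin

Let $X\subset\mathbb Q^d$ be a set of $n$ points. A nonempty $C\subseteq X$ has a centroid $\mu(C)$, and its radius and cost are
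$$r(C)=\max_{x\in C}\|x-\mu(C)\|,\qquad \operatorname{cost}(C)=\sum_{x\in C}\|x-\mu(C)\|^2 .$$
A partition of $X$ into $k$ nonempty parts is **optimal** if it minimizes the total cost. We call $C$ a **$\gamma$-cluster** if
$$\|y-\mu(C)\|>\gamma\cdot r(C)\qquad\text{for every }y\in X\setminus C .$$
A partition has **margin $\gamma$** if all its parts are $\gamma$-clusters.

In **$k$-means with margin $\gamma$** we receive $X$ and $k$, with the promise that some optimal partition has margin $\gamma$. We must output an optimal partition. If queries are allowed, an oracle holds an optimal partition with margin $\gamma$. Given two points, it tells us whether they lie in the same part.

We use the following conventions.

- The margin $\gamma>1$ is a constant, while $k$ and $d$ are part of the input.
- Randomized algorithms must succeed with probability at least $2/3$.
- All our lower bounds hold under the stronger promise that *every* optimal partition has margin $\gamma$.

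Throughout the paper, $\gamma^*=1+\sqrt[3]6$.

**Theorem 1.1.** *For $\gamma\ge\gamma^*$, $k$-means with margin $\gamma$ can be solved in deterministic polynomial time without queries.*

**Theorem 1.2.** *For every $\gamma<\gamma^*$, $k$-means with margin $\gamma$ is $NP$-hard, even in the plane. When the dimension is unrestricted, it is $NP$-hard to approximate within $1+\epsilon$ for some constant $\epsilon>0$.*

**Theorem 1.3.** *Consider polynomial time algorithms for $k$-means with margin $\gamma$.*

1. *If $\gamma\ge1+\sqrt3\approx2.732$, then $20k$ queries suffice, deterministically.*
2. *If $\gamma<\gamma^*$, then $o(k)$ queries do not suffice, assuming the Exponential Time Hypothesis (ETH). For randomized algorithms we assume its randomized version.*
3. *If $\gamma<\sqrt2$ and $\epsilon>0$, then $O(k^{2-\epsilon})$ queries do not suffice, even with randomization, unless $NP=RP$.*

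*Both lower bounds hold already for instances with $n\le3k$.*

By the last part, the exponent of $k$ in the query bound of [AKB16] cannot be improved.

### 1.2 An overview

Section 2 deals with large margins. Lemma 2.1 shows that a sample of two points and a radius determine a cluster, so all clusters can be listed. The main step is Lemma 2.4, a quadratic inequality that bounds the number of clusters that can cross a given one. At $\gamma^*$ the bound is two. Proposition 2.7 then optimizes over all partitions into clusters, which proves Theorem 1.1.

Section 3 deals with margins below $\gamma^*$. The extremal configuration for Lemma 2.4 has six points, and it serves as the vertex gadget in a reduction from vertex cover. This explains why the two bounds meet. We then prove the bounds on queries. Section 4 discusses earlier work and open questions, and the appendix contains the two reductions.

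## 2 Clustering without Queries – $\gamma$ is at least $\gamma^*$

We first show that the clusters can be listed.

**Lemma 2.1.** *Let $\gamma\ge1+\sqrt2$. Every $\gamma$-cluster $C$ is the intersection of $X$ with a closed ball centered at $(u+v)/2$ for some $u,v\in C$. In particular, there are at most $n^3$ such clusters.*

**Proof.** Write $\mu=\mu(C)$ and $r=r(C)$. If $u,v$ are independent uniform points of $C$, then $E\|\frac{u+v}2-\mu\|^2\le r^2/2$. Hence some midpoint $z$ is within $r/\sqrt2$ of $\mu$. Every point of $C$ is within $(1+1/\sqrt2)r$ of $z$. Every other point is at distance more than $(\gamma-1/\sqrt2)r\ge(1+1/\sqrt2)r$ from $z$. $\square$

Two sets **cross** if they intersect and neither contains the other. For the rest of this section put
$$\rho=\frac{\gamma-1}2,\qquad a=\frac{\gamma+1}2=1+\rho .$$

**Lemma 2.2.** *Suppose that two $\gamma$-clusters $C,C'$ cross. Let $\mu,\mu'$ be their centroids and $r,r'$ their radii. Then $r'>\rho r$ and $\|\mu-\mu'\|>(\gamma-1)\max(r,r')$.*

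**Proof.** A point of $C'\setminus C$ shows that $\|\mu-\mu'\|>\gamma r-r'$. A common point shows that $\|\mu-\mu'\|\le r+r'$. Together these give $r'>\rho r$. For the second claim we may assume that $r\ge r'$, and then $\gamma r-r'\ge(\gamma-1)r$. $\square$

For $\gamma\ge3$ the lemma gives both $r'>r$ and $r>r'$, so clusters never cross. For every $\gamma<3$ they can, as the subsets $\{-1,0\}$ and $\{0,1\}$ of $\{-1,0,1\}$ show. In this range, therefore, no hierarchy need contain all the clusters.

**Lemma 2.3.** *Let $\gamma\ge1+\sqrt3$. If two distinct $\gamma$-clusters $C_1,C_2$ both cross a $\gamma$-cluster $C_0$, then $C_0\cap C_1\cap C_2=\emptyset$.*

**Proof.** Let $\mu_i$ and $r_i$ be the centroids and radii, and suppose that $x$ is a common point. By Lemma 2.2,
$$r_1>\rho r_0>\rho^2r_2\ge\tfrac34r_2 .$$
If $C_1\subset C_2$, then $\mu_1$ is within $r_2$ of $\mu_2$, and a point of $C_2\setminus C_1$ gives $\gamma r_1<2r_2$. This is impossible, as $2/\gamma<3/4$. Likewise $C_2\not\subset C_1$. So the three clusters cross pairwise.

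Among any three vectors there are two, $p$ and $q$, with $\langle p,q\rangle\ge-\frac12\|p\|\|q\|$. Applying this to the vectors $\mu_i-x$, we find $i\ne j$ with
$$\|\mu_i-\mu_j\|^2\le r_i^2+r_ir_j+r_j^2\le3\max(r_i,r_j)^2 .$$
This contradicts Lemma 2.2. $\square$

**Lemma 2.4.** *Let $\gamma\ge1+\sqrt3$. If a $\gamma$-cluster is crossed by $D\ge2$ distinct $\gamma$-clusters, then*
$$\gamma^2\rho^2<1+a^2+\frac{2a}{D-1}.$$

**Proof.** Let $C$ be crossed by $C_1,\dots,C_D$, with centroids $\mu_i$ and radii $r_i$. Since $C$ has at least two points, we may assume that $\mu(C)=0$ and $r(C)=1$. Pick $x_i\in C\cap C_i$. By Lemma 2.3, $x_j\notin C_i$ for $j\ne i$. With Lemma 2.2 this gives
$$\|x_i\|\le1,\qquad\|\mu_i-x_i\|\le r_i,\qquad r_i>\rho,\qquad\|\mu_i-x_j\|>\gamma r_i\quad(j\ne i).$$
Let $s=\sum_jx_j$. For every $i$,
$$(D-1)\gamma^2r_i^2+\|\mu_i-x_i\|^2<\sum_j\|\mu_i-x_j\|^2\le D+D\|\mu_i\|^2-2\langle s,\mu_i\rangle. \tag{1}$$
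To control the last term, put $e_i=\mu_i-ax_i$ and $e=\sum_ie_i$. Then
$$-2\sum_i\langle s,\mu_i\rangle=-2a\|s\|^2-2\langle s,e\rangle\le\frac{\|e\|^2}{2a}\le\frac D{2a}\sum_i\|e_i\|^2. \tag{2}$$
Expanding the squares shows that
$$\|e_i\|^2=a\|\mu_i-x_i\|^2-\rho\|\mu_i\|^2+a\rho\|x_i\|^2. \tag{3}$$
Sum (1) over $i$, and substitute (2), (3) and $\|x_i\|\le1$. It follows that for at least one index $i$,
$$(D-1)\gamma^2r_i^2<\Big(\frac D2-1\Big)\|\mu_i-x_i\|^2+D\Big(1-\frac\rho{2a}\Big)\|\mu_i\|^2+D\Big(1+\frac\rho2\Big).$$
All three coefficients are nonnegative. In the three terms we use, respectively,
$$\|\mu_i-x_i\|\le r_i,\qquad\|\mu_i\|\le1+r_i\le\frac a\rho\,r_i,\qquad1\le\frac{r_i^2}{\rho^2}.$$
Multiplying by $\rho^2/r_i^2$, we obtain
$$\begin{aligned}(D-1)\gamma^2\rho^2&<\Big(\frac D2-1\Big)\rho^2+Da^2-\frac{D\rho a}2+D+\frac{D\rho}2\\&=D(1+a^2)-\rho^2\\&=(D-1)(1+a^2)+2a.\qquad\square\end{aligned}$$

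**Corollary 2.5.** *A $\gamma^*$-cluster is crossed by at most two $\gamma^*$-clusters. A $(1+\sqrt3)$-cluster is crossed by at most four $(1+\sqrt3)$-clusters.*

**Proof.** If $D\ge3$, then $\gamma^2\rho^2<1+a+a^2$. However,
$$4\big(\gamma^2\rho^2-1-a-a^2\big)=(\gamma+1)\big((\gamma-1)^3-6\big), \tag{4}$$
and this vanishes at $\gamma^*$. If $D\ge5$, then $\gamma^2\rho^2<1+a^2+a/2$. At $\gamma=1+\sqrt3$ the left side exceeds $5.59$ and the right side is below $5.42$. $\square$

**Note 2.6.** The value $\gamma^*$ cannot be lowered. Draw three rays from the origin of the plane at angles of $120^\circ$. On each ray mark a **corner** at distance $1$ and a **tip** at distance $\gamma^*$. The three corners form a $\gamma$-cluster for every $\gamma<\gamma^*$. So does each corner together with its tip. Indeed, with $\rho$ and $a$ evaluated at $\gamma^*$, this pair has radius $\rho$, and by (4) the nearest outside points are at distance $\sqrt{1+a+a^2}=\gamma^*\rho$ from its centroid. Thus the triangle of corners is crossed three times.

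### Algorithmic Aspects

The remaining argument is combinatorial. The **crossing graph** of a family of sets joins two members when they cross.

**Proposition 2.7.** *Let $\mathcal F$ be a family of nonempty subsets of a finite set $Y$, each with a given cost. Suppose that*

1. *every member crosses at most two others, and*
2. *no point lies both in a member and in two members that cross it.*

*Then in polynomial time we can find, for every $j$, a cheapest partition of $Y$ into $j$ members of $\mathcal F$, or determine that there is none.*

**Proof.** We use the following observation twice.

$(*)$ Let $\mathcal K$ be a connected set of vertices of the crossing graph. If a set $B$ crosses no member of $\mathcal K$ and contains one of them, then it contains them all.

To see this, let $C,C'\in\mathcal K$ cross, with $C\subseteq B$. Then $B$ meets $C'$ and is not contained in it. Since $B$ does not cross $C'$, it contains $C'$.

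The case $\mathcal F=\emptyset$ is trivial. Otherwise take an inclusion-maximal member of $\mathcal F$, and let $\mathcal K$ be its component in the crossing graph. By the first assumption, $\mathcal K$ is a path or a cycle $C_1,\dots,C_m$, possibly with $m=1$.

Nonadjacent members of $\mathcal K$ are disjoint. If not, one contains the other. Let $P_0,P_1,\dots,P_l$ be a shortest path from the larger to the smaller, so $l\ge2$. Applying $(*)$ to $\{P_2,\dots,P_l\}$ gives $P_2\subseteq P_0$. A point of $P_1\cap P_2$ now violates the second assumption.

By the same assumption, no point lies in three members of $\mathcal K$. Hence $Y$ splits into *cells* of three kinds:

- the points in no member of $\mathcal K$;
- for each $i$, the points that lie in $C_i$ and in no other member of $\mathcal K$;
- for each adjacent pair of members, their intersection.

Let $B\in\mathcal F\setminus\mathcal K$. It crosses no $C_i$. By $(*)$ and maximality, it contains no $C_i$. So for every $i$ it is contained in $C_i$ or disjoint from it. That is, $B$ lies in a single cell.

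A partition of $Y$ therefore consists of a set of pairwise nonadjacent members of $\mathcal K$, together with a partition of each uncovered cell into members of $\mathcal F\setminus\mathcal K$. We solve the problem recursively in each nonempty cell, using the members of $\mathcal F\setminus\mathcal K$ that it contains.

Whether a cell is covered depends on at most two consecutive members of $\mathcal K$. We can thus combine the solutions by scanning $C_1,\dots,C_m$. At step $i$ we keep the least cost for each value of the following data: whether $C_1$ was chosen, whether $C_i$ was chosen, and the number of parts used so far.

Each recursive call with a nonempty family removes at least one member and passes disjoint subfamilies to its children. There are at most $|\mathcal F|$ such calls, so the total time is polynomial. $\square$

We can now prove Theorem 1.1. List the at most $n^3$ candidates from Lemma 2.1 and keep the $\gamma^*$-clusters among them. Each test compares rational numbers with the fixed algebraic number $(\gamma^*)^2$, which takes polynomial time. By Corollary 2.5 and Lemma 2.3, the resulting family satisfies the assumptions of Proposition 2.7. We obtain a cheapest partition of $X$ into $k$ $\gamma^*$-clusters. By the promise, some optimal partition has this form, so ours is optimal too.

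## 3 Clustering with Queries – $\gamma$ is below $\gamma^*$

The configuration of Note 2.6 encodes a binary choice. Either the three corners stay together, or each goes with its tip. A chain of equally spaced points, which can be paired up in two ways, carries this choice to another configuration. This leads to the following reduction, which is proved in the appendix.

**Proposition 3.1.** *Fix $\gamma<\gamma^*$. Given an $N$-vertex graph $G$ of maximum degree at most $3$ and an integer $1\le\tau\le N$, we can construct in polynomial time an instance $(X,k)$ with the following properties. If $G$ has a vertex cover of size $\tau$, then:*

1. *Every optimal partition has margin $\gamma$. Moreover, $n\le3k$ and the optimal cost is at most $2n$.*
2. *From an optimal partition we can efficiently compute a vertex cover of size at most $\tau$.*
3. *From a partition into $k$ parts whose cost exceeds the optimum by $s$, we can efficiently compute a vertex cover of size at most $\tau+32s+2$.*

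*We may require that $n=O(N)$. Alternatively, if $G$ is planar, we may require that $X\subset\mathbb Q^2$.*

We use three known facts about vertex cover in graphs of maximum degree $3$. It is $NP$-hard on planar graphs [GJ77]. It is $NP$-hard to approximate within some constant factor greater than $1$ [AK00]. Under ETH it cannot be solved in time $2^{o(N)}$ [JS99, IPZ01]. Below we run a hypothetical clustering algorithm with a time limit and check the resulting cover. Its behavior on inputs that violate the promise is then irrelevant.

The first fact gives the first claim of Theorem 1.2. For the second claim, delete the isolated vertices, so that a minimum cover has size $\tau_0\ge N/6$. Run a $(1+\epsilon)$-approximation algorithm on the instance with $n=O(N)$, for every $\tau$. For $\tau=\tau_0$ we obtain a cover of size at most
$$\tau_0+64\epsilon n+2=(1+O(\epsilon))\tau_0+2 .$$
Instances with bounded $\tau_0$ can be solved directly, so for small $\epsilon$ the second fact applies. This proves Theorem 1.2.

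For part 2 of Theorem 1.3 we use the simulation argument of [AKB16]. Run an algorithm that makes $o(k)$ queries on every possible sequence of answers. One of the sequences is correct. Since $k\le n=O(N)$, this solves vertex cover in time $2^{o(N)}$.

### Algorithmic Aspects

Just below the threshold, the linear lower bound is tight. The next proposition proves part 1 of Theorem 1.3. It does not require the oracle's partition to be optimal.

**Proposition 3.2.** *A partition into $k$ parts with margin $1+\sqrt3$ can be recovered in deterministic polynomial time with at most $20k$ same-cluster queries.*

**Proof.** Use Lemma 2.1 to list the family $\mathcal F$ of all $(1+\sqrt3)$-clusters. It includes every part of the unknown partition.

Two queries suffice to test whether a given $C\in\mathcal F$ lies inside one part. Fix $x\in C$ and consider the maximal members of
$$\{B\in\mathcal F:\ x\in B,\ C\not\subseteq B\}.$$
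They cross pairwise and share $x$, so by Lemma 2.3 there are at most two. For each such $B$, query $x$ against a point of $C\setminus B$. If $C$ lies inside a part, all answers are positive. Otherwise the part of $x$ is contained in one of these sets $B$, and the corresponding answer is negative.

Go over $\mathcal F$ from larger sets to smaller ones. Skip every set that meets a previously accepted set. Test each of the others, and accept it if it passes. Every part is considered before its proper subsets. By induction, the accepted sets are exactly the parts.

A set that fails the test either crosses a part or is a union of two or more parts. By Corollary 2.5, there are at most $4k$ sets of the first kind. The same corollary lets us color the sets of the second kind with five colors, so that sets of equal color do not cross. Each color class is a laminar family of unions of at least two of the $k$ parts, and so has at most $k-1$ members. Altogether we test at most $k+4k+5k$ sets. $\square$

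For small margins the situation is different, since a point can have many equally good partners. We can then hide a hard instance among pairs of points, so that almost every query only reveals something about the pairs. This gives part 3 of Theorem 1.3, whose proof is in the appendix.

## 4 Conclusion

### 4.1 Relation to other work

#### Well separated clusters

In [DLS12] the distance from a point to a set is its average distance to the set's members, in an arbitrary metric space. That paper lists clusterings by sampling, partitions the space into clusters of margin above $3$ by dynamic programming, and proves hardness at margin $2.5$ by a reduction built from triangles. We follow this plan with distances to centroids. The new ingredients are the Euclidean bound of Lemma 2.4 and a reduction that attains it. The reduction must also control the $k$-means cost of partitions that have no margin at all.

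Approximating a centroid by a sample mean goes back to [IKI94]. That an approximate centroid identifies a $\gamma$-cluster is observed in [AKB16]. Lemma 2.1 combines these two facts. Decomposing a family of sets by the components of its crossing graph is classical [FG65].

#### Thresholds for clusterability

Ben-David [B15] surveys the evidence for the thesis of [DLS12]. He asks for the parameter values at which notions of clusterability become $NP$-hard, and points out the lack of Euclidean lower bounds. Related notions include center proximity and perturbation resilience [ABS12, AMM17, DLS19]. For the Euclidean margin, we know of no improvement on the bounds $\sqrt{3.4}$ and $3$ of [AKB16] prior to this work.

Chains of points with two pairings are standard in hardness proofs for planar $k$-means [MNV12, V09], and [AKB16] builds on [V09]. The prices in our proof are dual variables of the facility location relaxation [JV01]. Without a margin, hardness of approximation is due to [ACKS15]. It cannot hold in fixed dimension, where $k$-means has an approximation scheme [CKM16, FRS16].

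#### Same-cluster queries

Ailon, Bhattacharya, Jaiswal and Kumar [ABJK18] use ETH to obtain a nearly linear query lower bound for approximating $k$-means, with no margin assumption. Information theoretic bounds for identifying an unknown partition appear in [MS17]. In Theorem 1.3 the algorithm may output any optimal partition, so the obstacle has to be computational. The encoding of a graph as a $k$-means instance in the proof of part 3 is close to that of [AKP24].

### 4.2 Future Work and Open Questions

1. For $\sqrt2\le\gamma<1+\sqrt3$ we have not determined the number of queries. Its dependence on $k$ lies between linear and roughly quadratic. Do intermediate exponents occur?
2. Our query lower bounds use high dimension. How many queries are needed in the plane?
3. The algorithm of Theorem 1.1 examines up to $n^3$ candidate clusters. Is there a nearly quadratic algorithm?
4. Lemma 2.4 relies on the inner product. What is the threshold in $\ell_p$ for $p\ne2$?

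## References

[ABJK18] N. Ailon, A. Bhattacharya, R. Jaiswal and A. Kumar. Approximate clustering with same-cluster queries. ITCS 2018.

[ABS12] P. Awasthi, A. Blum and O. Sheffet. Center-based clustering under perturbation stability. *Inf. Process. Lett.* 112, 2012.

[ACKS15] P. Awasthi, M. Charikar, R. Krishnaswamy and A. K. Sinop. The hardness of approximation of Euclidean $k$-means. SoCG 2015.

[AK00] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237, 2000.

[AKB16] H. Ashtiani, S. Kushagra and S. Ben-David. Clustering with same-cluster queries. NIPS 2016. arXiv:1606.02404.

[AKP24] E. Aman, Karthik C. S. and S. Punna. On connections between $k$-coloring and Euclidean $k$-means. ESA 2024.

[AMM17] H. Angelidakis, K. Makarychev and Y. Makarychev. Algorithms for stable and perturbation-resilient problems. STOC 2017.

[B15] S. Ben-David. Computational feasibility of clustering under clusterability assumptions. arXiv:1501.00437, 2015.

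[CKM16] V. Cohen-Addad, P. Klein and C. Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. FOCS 2016.

[DLS12] A. Daniely, N. Linial and M. Saks. Clustering is difficult only when it does not matter. arXiv:1205.4891, 2012.

[DLS19] A. Deshpande, A. Louis and A. V. Singh. On Euclidean $k$-means clustering with $\alpha$-center proximity. AISTATS 2019.

[FG65] D. R. Fulkerson and O. A. Gross. Incidence matrices and interval graphs. *Pacific J. Math.* 15, 1965.

[FRS16] Z. Friggstad, M. Rezapour and M. Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. FOCS 2016.

[GJ77] M. Garey and D. Johnson. The rectilinear Steiner tree problem is NP-complete. *SIAM J. Appl. Math.* 32, 1977.

[GJ79] M. Garey and D. Johnson. *Computers and Intractability.* Freeman, 1979.

[IKI94] M. Inaba, N. Katoh and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. SoCG 1994.

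[IPZ01] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.

[JS99] D. Johnson and M. Szegedy. What are the least tractable instances of max independent set? SODA 1999.

[JV01] K. Jain and V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM* 48, 2001.

[MNV12] M. Mahajan, P. Nimbhorkar and K. Varadarajan. The planar $k$-means problem is NP-hard. *Theoret. Comput. Sci.* 442, 2012.

[MS17] A. Mazumdar and B. Saha. Query complexity of clustering with side information. NIPS 2017.

[V81] L. Valiant. Universality considerations in VLSI circuits. *IEEE Trans. Comput.* 30, 1981.

[V09] A. Vattani. The hardness of $k$-means clustering in the plane. Manuscript, 2009.

## A Proofs omitted from the text

**Proof (of Proposition 3.1).** We work with real coordinates and round them at the end. Let $t=\sqrt[3]6=1.8171\ldots$, so that $\gamma^*=1+t$.

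For each vertex $u$ of $G$ we take a copy of the six points of Note 2.6, centered at a point $o_u$. Its three corners form the *triangle* of $u$. A *link* is a designated pair of points at distance $t$. Every corner is linked to its tip.

The edges at $u$ are assigned to distinct corners of $u$. Each edge $uv$ becomes a *wire*. This is a path with an even number of links, which starts with the assigned corner and tip of $u$ and ends with the assigned tip and corner of $v$. Different wires are disjoint. The set $X$ consists of all these points. Two points are *adjacent* if they form a link or belong to the same triangle.

**Claim 1.** *The construction can be carried out, with polynomial size and diameter, so that nonadjacent points are at distance at least $3.4$. This can be done with $n=O(N)$. If $G$ is planar, it can alternatively be done in the plane.*

**Proof.** We use three elementary estimates.

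(a) Points at distances $p\ge1$ and $q\ge1+t$ along two rays at angle $120^\circ$ are at distance $\sqrt{p^2+pq+q^2}>3.42$.

(b) If a path turns by at most $30^\circ$ at each point, then points two links apart are at distance at least $2t\cos15^\circ>3.5$.

(c) If three or more consecutive links all point within $30^\circ$ of one direction, then their endpoints are at distance at least $3t\cos30^\circ>4$.

*The plane.* A planar graph of maximum degree $3$ can be drawn efficiently in a square grid of polynomial size, with its edges as internally disjoint grid paths [V81]. The square grid is obtained from the hexagonal lattice by contracting all the edges of one direction. Since the degrees are at most $3$, undoing the contractions gives such a drawing in the hexagonal lattice.

Give the lattice side length $2+20t$. Let $o_u$ be the node that represents $u$, with its three rays along the lattice edges. On each lattice edge used by the drawing, place points at distances $1+it$ from one end, for $0\le i\le20$, and link consecutive points.

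It remains to connect these runs at each *bend*, that is, at each interior node $o$ of a path. On both lattice edges, delete the four points nearest to $o$. The two new endpoints are at distance $1+4t$ from $o$, and at distance $\sqrt3(1+4t)$ from each other. Join them by the two legs of an isosceles triangle that points toward $o$, where each leg consists of four links. Its base angle $\phi$ satisfies
$$\cos\phi=\frac{\sqrt3(1+4t)}{8t},$$
so $9^\circ<\phi<10^\circ$. The wire now turns by $30^\circ-\phi$, then $2\phi$, then $30^\circ-\phi$. We removed eight links and added eight, so every wire has an even number of links.

The new points at a bend, and the corners and tips of a vertex, are within distance $9$ of their node. The side length exceeds $38$. It is a lower bound on the distance between disjoint lattice edges, and between a node and an edge that does not contain it. Hence two points at distance less than $3.4$ fall under one of two cases.

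- They lie on the three lattice edges at some $o_u$. On a single edge, nonadjacent points are at least $2t$ apart. On different edges, (a) applies unless both points are corners of $u$.
- They lie on the two legs at a bend and the two adjoining straight runs. All the links there point within $30^\circ$ of the direction of the base, so (b) and (c) apply.

In both cases the points must be adjacent.

*Linear size.* For every vertex $u$ take a unit vector $e_u$ and a two-dimensional subspace $P_u$, all mutually orthogonal. Put $o_u=\kappa e_u$, with $\kappa$ chosen below, and let the three rays of $u$ be parallel to $P_u$.

Define a path $Q$ of eleven links in a plane with coordinates $(\xi,\eta)$. It starts at $(1,0)$, and its links make the following angles with the $\xi$-axis:
$$0^\circ,\quad30^\circ,\quad60^\circ,\quad90^\circ,\quad\text{six times }90^\circ+\psi,\quad90^\circ .$$
After four links we are at $(1+h,h)$, where $h=t(3+\sqrt3)/2=4.299\ldots$. Choose the acute angle $\psi$ so that $6t\sin\psi=1+h$. Then $\psi<30^\circ$, and $Q$ ends at a point $(0,\eta_0)$ with $\eta_0>15$. Along $Q$ we have $\xi\ge0$, and $\eta$ is nondecreasing. Every point with $\eta<4$, other than the first, has $\xi\ge1+t$.

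Set $\kappa=\sqrt2\,\eta_0$. For an edge $uv$, let $f\in P_u$ be the unit direction of its ray at $u$. The half of its wire that belongs to $u$ is the image of $Q$ under the isometry
$$(\xi,\eta)\mapsto o_u+\xi f+\eta\,\frac{e_v-e_u}{\sqrt2}.$$
The two halves meet at $(o_u+o_v)/2$ and form a wire of $22$ links. Thus $n=O(N)$.

Consider two nonadjacent points. We treat a corner and tip that carry no wire as a truncated half with $\eta=0$.

- *They lie on the same half.* If they are two or three links apart, use (b) or (c). Otherwise project on the direction $60^\circ$. Each link contributes at least $t/2$, so the distance is at least $2t$.
- *They lie on opposite halves of a wire, and neither is its midpoint.* Their projections on the direction $e_v-e_u$ are at least $2t$ apart.
- *They lie on different halves at the same vertex.* Their squared distance is
$$(\xi^2+\xi\xi'+\xi'^2)+(\eta^2-\eta\eta'+\eta'^2).$$
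If $\max(\eta,\eta')\ge4$, the second term is at least $12$. Otherwise (a) applies to the first term.
- *They belong to different vertices $u,w$ and do not lie on a common wire.* After exchanging $u$ and $w$ if necessary, the second point has $e_u$-coordinate zero. The first has $e_u$-coordinate at least $\kappa/2>10$. $\square$

Call the corners *white* and the tips *black*, and alternate the colors along every wire. This is consistent, because wires have an even number of links. Let $b$ be the number of black points, and set
$$k=b+\tau .$$
Call a set **tight** if it is the triangle of a vertex, a link, or a black singleton.

**Claim 2.** *If $C$ is tight and $y\in X\setminus C$, then $\|y-\mu(C)\|\ge\gamma^*r(C)$.*

**Proof.** This is trivial for singletons. For a triangle or a link we have
$$\|y-\mu(C)\|^2=\frac1{|C|}\sum_{x\in C}\|y-x\|^2-r(C)^2 .$$
Let $C$ be a triangle. Its tips give equality. Any other $y$ is adjacent to none of its corners, so $\|y-\mu(C)\|^2\ge3.4^2-1>(\gamma^*)^2$.

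Let $C$ be a link, so that $r(C)=t/2$ and $(\gamma^*r(C))^2<6.56$. If $y$ shares a triangle with an end of $C$, then Note 2.6 gives equality. Otherwise $y$ is at distance at least $t$ from one end and at least $3.4$ from the other. Then $\|y-\mu(C)\|^2\ge t^2/4+3.4^2/2>6.6$. $\square$

We next show that the objective favors tight sets over all other sets. Let
$$c=t^2/2=1.6509\ldots,\qquad\lambda=3c-3=1.9528\ldots$$
Give each white point the price $\pi(x)=c$ and each black point the price $\pi(x)=\lambda$. The *slack* of $S\subseteq X$ is
$$\sigma(S)=\operatorname{cost}(S)+\lambda-\sum_{x\in S}\pi(x),$$
with $\sigma(\emptyset)=\lambda$.

**Claim 3.** *Tight sets have slack $0$. Every other nonempty set $S$ has $\sigma(S)\ge|S|/16$.*

**Proof.** There are five kinds of nonempty sets whose points are pairwise adjacent.

| set | cost | total price | slack |
|---|---|---|---|
| black singleton | $0$ | $\lambda$ | $0$ |
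| link | $c$ | $\lambda+c$ | $0$ |
| triangle | $3$ | $3c$ | $0$ |
| white singleton | $0$ | $c$ | $2c-3>0.3$ |
| two corners of a triangle | $3/2$ | $2c$ | $c-3/2>0.15$ |

The claim holds for all of them. Now suppose that $S$ contains two nonadjacent points, and let
$$S'=\{x\in S:\|x-\mu(S)\|<1.7\}.$$
By Claim 1 the points of $S'$ are pairwise adjacent. Hence $\sigma(S')\ge0$, and
$$|S\setminus S'|\ge\max(1,|S|-3)\ge|S|/4 .$$
The points of $S'$ contribute at least $\operatorname{cost}(S')$ to $\operatorname{cost}(S)$. Therefore
$$\sigma(S)\ge\sigma(S')+(1.7^2-\lambda)\,|S\setminus S'|\ge|S|/16.\qquad\square$$

Put $V=\sum_{x\in X}\pi(x)-\lambda k$. The cost of any partition into $k$ parts equals $V$ plus the sum of the slacks of its parts.

**Claim 4.** *If $G$ has a vertex cover of size $\tau$, then $X$ has a partition into $k$ tight sets. Conversely, from a partition into $k$ parts in which $\beta$ points lie in non-tight parts, we can efficiently compute a vertex cover of size at most $\tau+2\beta$.*

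**Proof.** Given the cover, take the triangles of its vertices. This removes one or both end corners of every wire. If one is removed, the rest of the wire splits into links. If both are removed, it splits into links and one black singleton. A tip that carries no wire goes with its corner if that corner is free, and is a singleton otherwise. Every part other than the triangles contains exactly one black point, so there are $b+\tau$ parts.

For the converse, let $U$ be the set of vertices whose triangles are parts. At least $b-\beta$ other parts are links or black singletons, so $|U|\le\tau+\beta$.

Consider an edge with no endpoint in $U$. If all the points of its wire were in tight parts, each white point of the wire would be paired with a black point of the wire. But the wire has more white points than black ones. So it contains one of the $\beta$ exceptional points. Thus $U$ misses at most $\beta$ edges, and we add an endpoint of each. $\square$

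Finally, move every point by a small inverse polynomial distance to a point with rational coordinates. The size and diameter of $X$ are polynomial, so we can ensure that the cost of every partition changes by less than $1/40$. Links and triangles have radius at least $t/2$, and $\gamma<\gamma^*$. By Claim 2 we can thus also ensure that all tight sets are $\gamma$-clusters after the move.

Suppose that $G$ has a vertex cover of size $\tau$. By Claim 4, the optimum after rounding is at most $V+1/40\le2n$. A partition that exceeds this optimum by $s$ has total slack at most $s+1/20$. By Claim 3 it has $\beta\le16s+4/5$, and Claim 4 gives part 3 of the proposition. For $s=0$ we get $\beta=0$, so every part of an optimal partition is tight. This gives parts 1 and 2. $\square$

**Proof (of Theorem 1.3, part 3).** We reduce from the problem of partitioning the vertices of a graph $G$ into triangles. It is $NP$-complete, and the reduction in [GJ79] produces $K_4$-free graphs. So let $G$ be $K_4$-free, with $N$ vertices, where $3$ divides $N$. Let $m$ be a multiple of $4$, to be chosen later.

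*The instance.* Define a graph $H$ as follows. Each vertex $u$ of $G$ is replaced by two independent sets $A_u$ and $B_u$, of sizes $m+1$ and $m$. Join all of $A_u$ to all of $B_u$. For each edge $uv$ of $G$, join all of $A_u$ to all of $A_v$. Put
$$n=N(2m+1),\qquad k=Nm+N/3,$$
so that $n\le3k$. Every clique of $H$ has at most three vertices.

Consider a partition of $H$ into $k$ cliques. The vertices of the sets $B_u$ occupy $Nm$ distinct cliques, and these leave at least one vertex of each $A_u$ uncovered. The other $N/3$ cliques must therefore be triangles that use exactly one vertex of each $A_u$. They give a partition of $G$ into triangles. Conversely, every partition of $G$ into triangles gives partitions of $H$ into $k$ cliques.

Represent each vertex of $H$ by the indicator vector of its incident edges. Add private coordinates so that every vector has exactly $n$ ones. The squared distance is then $L=2n-2$ between adjacent vertices, and $L+2$ between nonadjacent ones. Hence
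$$\operatorname{cost}(S)=\frac1{|S|}\sum_{\{x,y\}\subseteq S}\|x-y\|^2\ge\frac{L(|S|-1)}2,$$
with equality exactly when $S$ is a clique. So if $G$ has a partition into triangles, the optimal partitions are precisely the partitions into $k$ cliques.

A clique of size $j$ has squared radius $L(j-1)/(2j)$. Every outside point has squared distance at least $L(j+1)/(2j)$ from its centroid. Since $j\le3$, every clique is a $\gamma$-cluster for every $\gamma<\sqrt2$.

*Simulating the oracle.* For each $u$, independently, choose a uniformly random perfect matching between $A_u$ and $B_u\cup\{*_u\}$, where $*_u$ is a dummy. Call the mate of $*_u$ *special*. We answer a query on two distinct points positively exactly when they are matched.

Suppose that $G$ has a partition into triangles, and fix one. Group the special points according to it, and keep the other matched pairs. The result is an optimal partition with margin $\gamma$. Its oracle agrees with our answers, unless the algorithm queries two special points.

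**Claim 5.** *An algorithm that makes at most $q$ queries to the simulated oracle queries two special points with probability at most $96q/m^2$.*

**Proof.** For the analysis we *expose* some matched pairs as the algorithm runs. A pair is exposed when it receives a positive answer. In addition, once an unexposed point has taken part in $m/4$ queries, we expose it with its mate. There are at most $8q/m$ exposures of this second type. We stop as soon as one of the following happens:

(i) $m/4$ pairs have been exposed;

(ii) a special point is exposed;

(iii) two special points are queried together.

Condition on the algorithm's coins, the answers and the exposures at any moment before we stop. The matchings remain independent. On its unexposed vertices, each is a uniform perfect matching of a bipartite graph with $\ell\ge3m/4$ vertices on each side. In this graph every vertex misses at most $m/4$ edges, namely those excluded by negative answers.

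Any given edge $xy$ belongs to such a matching with probability at most $4/m$. Indeed, a matching that contains $xy$ has at least $\ell-1-m/2$ other edges $x'y'$ for which both $xy'$ and $x'y$ are allowed. Switching to these two edges gives a matching without $xy$, from which both the original matching and the switch can be read off. So the probability is at most $1/(\ell-m/2)\le4/m$.

Consequently the expected number of exposed pairs is at most $4q/m+8q/m$. By Markov's inequality, we stop because of (i) with probability at most $48q/m^2$. Only exposures of the second type can cause (ii), so its probability is at most $(8q/m)(4/m)$. Two distinct special points belong to different matchings, so (iii) has probability at most $q(4/m)^2$. The three bounds add up to $96q/m^2$. $\square$

Now suppose that a randomized polynomial time algorithm solves the problem with $q=O(k^{2-\epsilon})$ queries, where we may assume that $\epsilon<1$. Since $k\le2Nm$, we can choose $m=O(N^{2/\epsilon})$ so that $q\le m^2/1000$. Run the algorithm against the simulated oracle, and accept if it outputs a partition of $H$ into $k$ cliques.

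If $G$ has no partition into triangles, we never accept. If it has one, we accept with probability at least $2/3-96/1000>1/2$. Hence $NP=RP$. $\square$
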